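\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs,enumerate,url}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\phi}{\varphi}

\title{Freedom of Choice in Open Quorum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Limits and Constructions for the Ripple and Stellar Trust Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ripple and Stellar let nodes choose whom to trust, but not every combination of choices is safe. Bracciali, Grossi and de Haan argued that safety leaves little choice in Ripple, whereas Stellar leaves more at a computational price. We measure how much choice remains when nodes do not coordinate. Each of $n$ nodes picks a list of $d$ trustees from a menu and waits for all but $f$ of them. Every combination of picks must be safe. The size of the smallest menu tells how many of the $d$ seats are in effect mandated.

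Let $f\to\infty$, with $4f+2\le d=O(f)$ and $n\ge d^3$. Ripple's notion of safety mandates $(3+o(1))f$ seats. We prove that, if every list may contain $f$ Byzantine nodes, the optimum under Stellar's weaker notion is also $(3+o(1))f$ when $n=e^{o(f)}$, but is $(1+o(1))f$ when $n\ge 81^f$. If at most $f$ nodes are Byzantine in total, the two values are $(2+o(1))f$ and $(1+o(1))f$. In the first failure model we also determine the largest \emph{average} fraction of lists that Stellar's notion can permit. It is $(d-2f)/(d+1)+O(d^2/\sqrt n)$, and a seniority rule attains it.
\end{abstract}

\keywords{Decentralisation, Quorum systems, Trust networks, Concentration of measure, Ripple, Stellar}

\section{Introduction}

That ``every node is free to decide for itself with whom it requires agreement''~\cite{florian} is the defining promise of open quorum systems. Classical Byzantine agreement needs a membership list on which everybody has agreed in advance. Ripple~\cite{chase} and Stellar~\cite{mazieres} replace it with one list of trusted nodes per participant, and derive agreement from the way these lists fit together.

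\subsubsection{Context: decentralisation as freedom of choice}
Bracciali, Grossi and de Haan~\cite{bgh} suggest calling a trust network decentralised when its nodes are entirely free to select their trustees. They test this ideal against two requirements. \emph{Safety}, which they apply to Ripple, forbids two honest nodes from validating different values. \emph{Weak safety}, which they apply to Stellar, only forbids two self-supporting groups of honest nodes from doing so.

Their limitative results for the two are of different kinds. Safety forces large overlaps between lists, and so restricts choice directly. For weak safety they prove a computational barrier: it is coNP-complete to decide whether one node's change preserves quorum intersection. This leaves open whether weak safety restricts choice much at all. The barrier could be avoided by publishing a generous rule, such that all is well as long as each node separately obeys it.

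\subsubsection{Research question}
We study the best possible rule of this kind.
\begin{center}
\emph{How much choice can nodes be given,\\ if they are to exercise it without coordination?}
\end{center}
A rule gives each node a menu of lists. We put no restriction on how menus are described or computed, so our impossibility results need no complexity assumption. We do restrict attention to lists of a common size $d$, of which a node may ignore any $f$ members. Prescribing $k$ members of a list leaves roughly a fraction $(d/n)^k$ of all lists, and we say that any menu of that size \emph{mandates} $k$ seats.

\subsubsection{Related work}
The overlap condition for Ripple is due to Chase and MacBrough~\cite{chase}. The idea of letting nodes pick independently among options that are compatible by design is that of Senn and Cachin~\cite{senn}, who construct such options from a grid of attributes, under a pairwise consistency condition.

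For Stellar, Mazi\`eres~\cite{mazieres} describes tiered configurations, and Lachowski~\cite{lachowski} complements his own hardness proof with a guideline that is easy to verify. Florian et al.~\cite{florian} simulate configuration policies, observe the emergence of a top tier, and prove that it cannot safely change without its own cooperation. Chitra and Chitra~\cite{chitra} study quorum intersection for random slices. Amores-Sesar et al.~\cite{symmetry} show that, for tasks such as consensus, an asymmetric quorum system tolerates no more failures than a suitable symmetric one. They fix the trust choices and vary the failures, whereas we vary the choices. We know of no earlier bound on the size of menus under weak safety.

Our methods have classical sources. Splitting a network by a random colouring is a standard approach to digraph partitions (cf.~\cite{alon}). Lemma~\ref{lem:approx} is proved by Talagrand's induction method~\cite{talagrand}, and serves a purpose similar to that of the spread lemma of~\cite{alwz}. Lemma~\ref{lem:tests} follows Erd\H os's construction of non-colourable hypergraphs~\cite{erdos}.

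\subsubsection{Paper contribution and outline}
We show how far the limitation that \cite{bgh} identify for Ripple extends to Stellar, and where it stops. Table~\ref{tab:main} gives an overview. We prove:
\begin{itemize}
\item an impossibility result for weak safety (Theorem~\ref{th:lower}). When every list may contain $f$ Byzantine nodes, as in \cite{bgh}, and $n$ is subexponential in $f$, the worst-off node has asymptotically as many mandated seats as in Ripple. For larger $n$ it still has about $f$ of them (Theorem~\ref{th:floor}).

\item constructions, for $d\ge 4f+2$, which match these bounds at both ends (Theorem~\ref{th:upper}). In between, we locate the network size at which each mandate becomes feasible up to a factor of at most $4$ in $\ln n$ (Theorem~\ref{th:main}). For fixed $f$ and $d\ge4f+2$, the best fraction of lists that can be offered to every node is $\Theta((\ln n/n)^{f+1})$ under weak safety, against $\Theta(n^{-3f-1})$ under safety (Theorem~\ref{th:fixed}).

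\item two results on rules that treat nodes unequally, in the failure model of \cite{bgh} and for $n$ large compared with $d^4$. Every weakly safe rule ranks the nodes so that, apart from a vanishing fraction of all lists, each permitted list lets the node's seniors block it (Theorem~\ref{th:hierarchy}). A simple seniority rule asymptotically maximises the average freedom (Theorem~\ref{th:average}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal number of mandated seats for the worst-off node, up to a factor $1+o(1)$, as $f\to\infty$ with $4f+2\le d=O(f)$ and $n\ge d^3$. In brackets, the share of the list at Ripple's quota of $0.8$.}
\label{tab:main}
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c}
\toprule
Requirement & Byzantine nodes & $n=e^{o(f)}$ & $n\ge 81^f$\\
\midrule
Safety (Ripple) & $f$ per list, or $f$ in total & $3f$ (60\%) & $3f$ (60\%)\\
Weak safety (Stellar) & $f$ per list & $3f$ (60\%) & $f$ (20\%)\\
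Weak safety (Stellar) & $f$ in total & $2f$ (40\%) & $f$ (20\%)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:worst} treats the worst-off node, Section~\ref{sec:hierarchy} treats hierarchies, and Section~\ref{sec:concl} concludes. Proofs that are not immediate are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

This section recalls the quota networks of \cite{bgh}, for trust sets of equal size, and defines the freedom that a rule leaves to a node.

\subsection{Trust Networks and Safety}

Throughout, $f,d,n$ are integers with $f\ge1$ and $3f+1\le d<n$, and $N=\{1,\dots,n\}$ is the set of nodes.

\begin{definition}
A \emph{list} is a $d$-element subset of $N$. A \emph{network} assigns a list $T_i$ to each node $i$. The \emph{winning coalitions} of $i$ are the subsets of $T_i$ with at least $d-f$ members.
\end{definition}
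The quota is thus $1-f/d$, and Ripple's quota corresponds to $d=5f$. A node may appear in its own list.

A set $B\subseteq N$ of nodes is Byzantine, and $H=N\setminus B$ is the set of honest nodes. We consider two failure models.
\begin{itemize}
\item In the \emph{local} model, $B$ is admissible if $|T_i\cap B|\le f$ for every $i\in H$. This is the bound per trust set used in \cite{bgh,chase}.
\item In the \emph{global} model, $B$ is admissible if $|B|\le f$.
\end{itemize}

Every honest node holds an opinion in $\{0,1\}$ and reports it to everybody. A Byzantine node may report different opinions to different nodes. An honest node \emph{validates} a value if one of its winning coalitions reports that value to it. A \emph{fork} occurs when two honest nodes validate different values.

Given $B$, a \emph{quorum} is a non-empty set $Q\subseteq H$ such that
\[
|T_i\cap(H\setminus Q)|\le f\qquad\text{for every } i\in Q.
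\]
Equivalently, $Q\cup B$ contains a winning coalition of each member of $Q$. We thus record only the honest part of a quorum. Stellar's convention of adding $i$ to all its own coalitions does not change this notion.

\begin{definition}
A network is \emph{safe} if no admissible $B$ allows a fork. It is \emph{weakly safe} if no admissible $B$ has two disjoint quorums.
\end{definition}
For weak safety we have taken the characterisation in \cite[Theorem~2]{bgh} as the definition. Safety implies weak safety, since giving two disjoint quorums opposite opinions allows a fork. Either property in the local model implies the same property in the global model.

\begin{lemma}[cf.~\cite{chase}]
\label{lem:overlap}
In either failure model, a network is safe if and only if $|T_i\cap T_j|\ge3f+1$ for all $i\ne j$.
\end{lemma}
As in \cite{bgh}, this concerns a single validation step. The analysis of the full Ripple protocol in \cite{chase} asks for still larger overlaps.

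\subsection{Policies and Freedom}

\begin{definition}
A \emph{policy} $\M=(\M_1,\dots,\M_n)$ gives each node $i$ a non-empty family $\M_i$ of lists, its \emph{menu}. A network is \emph{permitted} if $T_i\in\M_i$ for all $i$. The policy is \emph{(weakly) safe} if every permitted network is. The \emph{freedom} and the \emph{mandate} of node $i$ are
\[
\phi_i=\frac{|\M_i|}{\binom nd}\qquad\text{and}\qquad
\sigma_i=\frac{\ln(1/\phi_i)}{\ln(n/d)}.
\]
\end{definition}
Under such a policy, nodes can change their lists at the same time and in ignorance of each other. Each only has to check membership in its own menu.

\begin{example}
\label{ex:core}
Let $\M_i$ consist of all lists that contain $k$ given nodes. Then $\phi_i=\prod_{j=0}^{k-1}\frac{d-j}{n-j}$. For integers $D\ge k\ge1$ we have
\begin{equation}
D(D-1)\cdots(D-k+1)=k!\binom Dk\ge (k/e)^k(D/k)^k=(D/e)^k. \label{eq:falling}
\end{equation}
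Hence $(d/(en))^k\le\phi_i\le(d/n)^k$, and $\sigma_i=(1+o(1))k$ as $n/d\to\infty$. The mandate extends this count of prescribed seats to menus of arbitrary shape.
\end{example}

\begin{remark}
Stellar allows winning coalitions that are not given by a quota. Adding winning coalitions only adds quorums. So our impossibility results hold for arbitrary coalitions inside lists of size $d$, provided that a node can still decide when any $f$ of its trustees are silent.
\end{remark}

\section{The Freedom of the Worst-Off Node}
\label{sec:worst}

This section asks how much freedom can be guaranteed to every node. Shrinking menus preserves safety and weak safety, so this is also the best that a policy can do if it gives all nodes equal freedom. We first record the answer for safety, then prove lower bounds on the mandate under weak safety, and then match them.

\subsection{Safety Mandates $3f+1$ Seats}

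\begin{proposition}
\label{prop:ripple}
In either failure model, every safe policy has $\phi_i\le2^d(d/n)^{3f+1}$ for all $i$, and some safe policy has $\phi_i\ge(d/(en))^{3f+1}$ for all $i$.
\end{proposition}
\begin{proof}
Fix a list from the menu of some $j\ne i$. By Lemma~\ref{lem:overlap}, every list in $\M_i$ contains one of its at most $2^d$ subsets of size $3f+1$. Conversely, it is safe to require all lists to contain the same $3f+1$ nodes. Both bounds now follow from Example~\ref{ex:core}. \qed
\end{proof}
This is a quantitative form of the lack of freedom that \cite{bgh} point out in Ripple.\footnote{We do not use their Theorem~1, which asserts that some node is trusted by all honest nodes, because it fails as stated. Take six honest nodes with $d=5$, $f=1$ and $T_i=N\setminus\{i+1\}$, indices modulo~$6$. This network is safe by Lemma~\ref{lem:overlap}, and no node is in every list.} It is the baseline against which we compare Stellar.

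\subsection{Weak Safety Also Limits Choice}

Weak safety does not force two given lists to overlap, so the argument above is not available. Instead we colour the nodes at random and let each node look in its menu for a list that is mostly of its own colour. The next lemma says that, for this purpose, any menu with a mandate of about $k$ is as good as a menu with $k$ prescribed nodes.

For $\F\subseteq2^N$ and $0<p<1$, write $\mu_p(\F)=\sum_{T\in\F}p^{|T|}(1-p)^{n-|T|}$.

\begin{lemma}
\label{lem:approx}
Let $1/3\le\rho<1$, $y>1$ and $w=\rho+(1-\rho)y$. Let $0<p<\theta<1$ satisfy
\begin{equation}
\frac{\theta}{p}\ \ge\ 1+\frac{3(1+\ln w)}{\ln(1/\theta)}. \label{eq:cond}
\end{equation}
Let $\F\subseteq2^N$ have $\mu_p(\F)\ge\theta^k$ for a real $k\ge0$. If $R$ contains each node independently with probability $\rho$, then $Z=\min_{T\in\F}|T\setminus R|$ satisfies $\Ex\,y^Z\le w^k$.
\end{lemma}
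For an integer $k$, the bound $w^k$ is exactly the value of $\Ex\,y^Z$ when $\F$ consists of all sets containing $k$ given nodes.

To treat both failure models together, from now on let
\[
\ell=3\ \text{ in the local model},\qquad \ell=2\ \text{ in the global model}.
\]
This is the number of colours we use: one for each quorum and, in the local model, one for the Byzantine nodes. For $1\le\kappa\le\ell$ define
\[
J_\ell(\kappa)=\ln\frac{\ell}{\kappa}+(\kappa-1)\ln\frac{\ell(\kappa-1)}{(\ell-1)\kappa},
\]
with $0\ln0=0$. The derivative of $J_\ell$ is the second logarithm, which is negative for $1<\kappa<\ell$. So $J_\ell$ decreases continuously and strictly from $J_\ell(1)=\ln\ell$ to $J_\ell(\ell)=0$.

\begin{theorem}
\label{th:lower}
In either failure model, let $1<\kappa<\ell$ and suppose that
\[
12\Big(\frac{\kappa}{\kappa-1}\Big)^3d\ \le\ n\ <\ \tfrac14\,e^{(f+1)J_\ell(\kappa)}.
\]
Then every weakly safe policy has a node with $\phi_i<4d\,(2d/n)^{\kappa(f+1)}$.
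\end{theorem}

When $n/d\to\infty$ and $\ln n=o(f)$, we may take $\kappa$ as close to $\ell$ as we wish. In the local model the exponent is then asymptotically that of Proposition~\ref{prop:ripple}: moving from Ripple's requirement to Stellar's gains the worst-off node only $o(f)$ seats.

In that model the proof corrupts about a third of the network, though never more than $f$ members of an honest node's list. In the global model it corrupts nobody. So about $2f$ seats are needed even for plain quorum intersection.

For larger networks we use Lemma~\ref{lem:approx} with a much larger $y$. We state the outcome in a form that will also serve in Section~\ref{sec:hierarchy}. Put
\[
\varepsilon=30d\Big(\frac{7d\ln n}{n}\Big)^{f+1}.
\]

\begin{lemma}
\label{lem:subset}
Suppose $7d\ln n\le\sqrt n$. Let $\M$ be weakly safe in the local model, and let $\emptyset\ne W\subseteq N$. Then, for some $i\in W$, fewer than $\varepsilon\binom nd$ lists $T\in\M_i$ satisfy $|T\setminus W|\le f$. For $W=N$ this also holds in the global model.
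\end{lemma}

\begin{theorem}
\label{th:floor}
If $7d\ln n\le\sqrt n$ then, in either failure model, every weakly safe policy has a node with $\phi_i<30d\,(7d\ln n/n)^{f+1}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:subset} with $W=N$. \qed
\end{proof}

\subsection{Large Networks Can Share the Burden}

Under the policy of Proposition~\ref{prop:ripple}, every node listens to a whole core of $3f+1$ nodes. For weak safety it is enough that every \emph{quorum} does so. The members of a quorum can divide this task among themselves.

\begin{example}
\label{ex:relay}
Let $d=5$ and $f=1$, in the local model. Let $X_1,\dots,X_6$ be the six pairs in $K=\{1,2,3,4\}$, and split $N$ into nearly equal classes $L_1,\dots,L_6$. A node in $L_j$ must trust $X_j$ together with any three other nodes of $L_{j+1}$, indices modulo~$6$.

Any three trustees of a member of a quorum include a member of that quorum. So every quorum meets every class, and each pair in $K$ lies in the list of one of its members. Hence at most one node of $K$ is Byzantine, and each quorum misses at most one honest node of $K$. Any two quorums therefore meet in $K$. This policy is weakly safe with freedom $\Theta(n^{-2})$, while safe policies have freedom $O(n^{-4})$.
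\end{example}

In general we separate the two roles. Some nodes listen to a \emph{test} $X_j$, and the others form a relay that forces every quorum to include a listener for each test.

\begin{lemma}
\label{lem:relay}
Let $d\ge4f+2$, $1\le k\le\min\{d,D\}$ and $n\ge4dm$, where $m\ge1$. Let $X_1,\dots,X_m$ be $D$-element subsets of a set $K\subseteq N$ with $|K|\le n/4$. There is a policy with the following properties.
\begin{enumerate}[1)]
\item Every node has freedom at least $4^{-d}\min\{m^{-(4f+2)},\,(D/(en))^k\}$.
\item Let $Q_0,Q_1$ be quorums of a permitted network for a locally admissible $B$. For each $j$ and each $S\in\{B,\,H\setminus Q_0,\,H\setminus Q_1\}$, some $k$-element subset of $X_j$ has at most $f$ members in $S$.
\end{enumerate}
\end{lemma}

If $Q_0$ and $Q_1$ are disjoint, the three sets $S$ cover $N$. So we need a small family of tests that detects every large subset of the core.

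\begin{lemma}
\label{lem:tests}
Let $d\ge4f+2$, let $k$ be an integer with $f+1\le k\le\ell f+1$, and put $\kappa=k/(f+1)$. A set $C$ of size $\ell k^2$ has a family of at most $4d^3e^{(f+1)J_\ell(\kappa)}$ subsets of size $k$ such that every $P\subseteq C$ with $|P|\ge k^2$ contains more than $f$ members of one of them.
\end{lemma}

\begin{theorem}
\label{th:upper}
Let $d\ge4f+2$, let $k$ be an integer with $f+1\le k\le\ell f+1$, and put $\kappa=k/(f+1)$. There is a weakly safe policy with $\phi_i\ge11^{-d}(d/n)^k$ for all $i$ in each of the following cases:
\begin{enumerate}[1)]
\item in either failure model, if $n\ge d\,\big(2d^4e^{(f+1)J_\ell(\kappa)}\big)^{(4f+2)/k}$;
\item in the global model, if $k=2f+1$ and $n\ge d^3$.
\end{enumerate}
\end{theorem}
A node checks that it obeys one of these policies by counting its trustees in two given sets. The intractable problems of \cite{bgh} never have to be solved.

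\subsection{Mandates in Ripple and Stellar}

Let $\sigma^*$ be the minimum of $\max_i\sigma_i$ over all weakly safe policies. Combining the preceding bounds gives Table~\ref{tab:main}, as well as the transition between its columns.

\begin{theorem}
\label{th:main}
Let $f\to\infty$, with $4f+2\le d=O(f)$ and $n\ge d^3$. In either failure model, the minimum of $\max_i\sigma_i$ over safe policies is $(3+o(1))f$, while
\[
(1-o(1))f\ \le\ \sigma^*\ \le\ (\ell+o(1))f.
\]
Moreover, for every fixed $\kappa\in[1,\ell)$:
\begin{enumerate}[1)]
\item if $\ln n\le J_\ell(\kappa)f$, then $\sigma^*\ge(\kappa-o(1))f$;
\item if $\ln n\ge\frac4\kappa J_\ell(\kappa)f$, then $\sigma^*\le(\kappa+o(1))f$.
\end{enumerate}
In particular, $\sigma^*=(\ell+o(1))f$ if $\ln n=o(f)$, and $\sigma^*=(1+o(1))f$ if $n\ge\ell^{4f}$.
\end{theorem}

In the failure model of \cite{bgh}, Stellar's requirement therefore saves the worst-off node a constant fraction of its mandated seats precisely when the network is exponentially large in $f$. The saving is asymptotically at most a factor of three.

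When the lists are fixed and only the network grows, we obtain the freedom itself up to a constant factor.

\begin{theorem}
\label{th:fixed}
Fix $f\ge1$ and $d\ge4f+2$, and let $n\to\infty$. In either failure model, the maximum of $\min_i\phi_i$ is $\Theta(n^{-3f-1})$ over safe policies, and $\Theta\big((\ln n/n)^{f+1}\big)$ over weakly safe policies.
\end{theorem}
So the logarithm in Theorem~\ref{th:floor} cannot be removed.

\section{Freedom and Hierarchy}
\label{sec:hierarchy}

Proposition~\ref{prop:ripple} constrains every node, whereas Theorems~\ref{th:lower} and~\ref{th:floor} constrain only some node. This section shows that the difference is real. A weakly safe policy can give most nodes a constant fraction of all lists, but only by ranking them. We work in the local model.

\subsection{Weakly Safe Policies Rank Their Nodes}

Given a linear order on $N$, the \emph{seniors} of a node are the nodes that precede it.

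\begin{theorem}
\label{th:hierarchy}
Suppose $7d\ln n\le\sqrt n$, and let $\M$ be weakly safe in the local model. There is a linear order on $N$ such that, for every node $i$, fewer than $\varepsilon\binom nd$ of the lists in $\M_i$ contain at most $f$ seniors of $i$.
\end{theorem}
\begin{proof}
Start with $W=N$. Put the node given by Lemma~\ref{lem:subset} next in the order, remove it from $W$, and repeat. When a node is chosen, its seniors are exactly the nodes outside $W$. \qed
\end{proof}

Any $f+1$ trustees can stop a node from validating anything. So if a node has freedom much greater than $\varepsilon$, almost every list on its menu hands that power to its seniors. The order depends on the policy alone, and is fixed before any node chooses. This may be compared with the top tiers observed in \cite{florian}.

\subsection{Seniority Maximises Average Freedom}

The \emph{seniority policy} requires each node of $K=\{1,\dots,3f+1\}$ to trust all of $K$, and each other node $i$ to trust at least $2f+1$ nodes of $\{1,\dots,i-1\}$. It is a version of the tiers of \cite{mazieres}, and of the way robust graphs are grown one node at a time in \cite{leblanc}. We show that no policy is appreciably more generous on average.

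\begin{theorem}
\label{th:average}
In the local model, the seniority policy is weakly safe and satisfies
\[
\frac1n\sum_{i\in N}\phi_i\ \ge\ \frac{d-2f}{d+1}-\frac{2d}{n}.
\]
Every weakly safe policy in that model satisfies
\[
\frac1n\sum_{i\in N}\phi_i\ \le\ \frac{d-2f}{d+1}+\frac{2d^2}{\sqrt n}.
\]
\end{theorem}
At Ripple's quota, as $d$ and $n/d^4$ tend to infinity, the average node can thus be offered $60\%$ of all lists and no more. Under safety the same average tends to zero, by Proposition~\ref{prop:ripple}.

\section{Conclusions}
\label{sec:concl}

We have turned the reading of decentralisation as freedom of choice into an extremal problem, and compared the two safety notions of \cite{bgh} on it. With $f$ Byzantine nodes allowed per list, weak safety saves more than $o(f)$ mandated seats in only two circumstances: when nodes are treated unequally, or when the network is exponentially large. Assuming $f$ Byzantine nodes in total saves a third of the mandated seats already at polynomial size.

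These results are asymptotic. Their constants are too large to give useful numbers for lists of a few dozen validators. They also concern the worst combination of choices, and not a typical one.

Three questions remain open. The first is the exact value of $\sigma^*/f$ inside the transition, where items 1) and 2) of Theorem~\ref{th:main} differ by a factor $4/\kappa$ in $\ln n$. The second is the range $3f+1\le d\le4f+1$, where our lower bounds hold but Lemma~\ref{lem:relay} does not apply. The third is how to extend the analysis to policies that let nodes choose the size of their lists.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}

\subsubsection{Lemma~\ref{lem:overlap}}
\begin{proof}
\fbox{If} Suppose that $i$ validates $0$ and $j$ validates $1$. Then $T_i\cap T_j$ has at most $f$ Byzantine members, at most $f$ honest members with opinion $1$, and at most $f$ honest members with opinion $0$. So $|T_i\cap T_j|\le3f$.

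\fbox{Only if} Suppose $|T_i\cap T_j|\le3f$. Split the intersection into sets $S_0,S_1,B$ of size at most $f$, placing $i$ in $S_0$ and $j$ in $S_1$ if they belong to it. The set $B$ is admissible in both models, and $i,j$ are honest. Give opinion $0$ to $S_0\cup(T_i\setminus T_j)$ and opinion $1$ to all other honest nodes. Let $B$ report $0$ to $i$ and $1$ to $j$. Then $i$ validates $0$ and $j$ validates $1$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:worst}}

We use two observations repeatedly. First, if $\F$ is a family of lists and $p=d/n$, then
\begin{equation}
\mu_p(\F)\ \ge\ \frac1{4d}\cdot\frac{|\F|}{\binom nd}. \label{eq:measure}
\end{equation}
Indeed, a binomial variable with parameters $n,p$ takes one of the values $0,\dots,2d-1$ with probability at least $1/2$, by Markov's inequality, and $d$ is its most likely value.

Second, if $B$ is admissible, $Q$ is a quorum and $i\in Q$, then
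\begin{equation}
\text{any $2f+1$ members of $T_i$ include a member of $Q$,} \label{eq:pull}
\end{equation}
because at most $f$ of them are in $B$ and at most $f$ are in $H\setminus Q$.

\subsubsection{Lemma~\ref{lem:approx}}
\begin{proof}
Note that $1<w<y$. Put $a=\ln w/\ln(1/\theta)>0$, so that $\theta^{-a}=w$. It suffices to prove, for every non-empty $\F$, that
\begin{equation}
\Ex\,y^Z\le\mu_p(\F)^{-a}. \label{eq:goal}
\end{equation}

\fbox{First} We show that, for $0\le u\le1$ and with $0^{-a}=\infty$,
\begin{equation}
\rho+(1-\rho)\min\{u^{-a},y\}\ \le\ \big(p+(1-p)u\big)^{-a}. \label{eq:onedim}
\end{equation}
Put $c=\ln w/\ln y\in(0,1)$ and $u_0=y^{-1/a}$, so that $u_0^c=\theta$. We have $\ln(y/w)\ge1-w/y=\rho(1-1/y)\ge(1-1/w)/3$, and also $1/w\le1/(1+\ln w)$. Therefore
\[
\frac1c-1=\frac{\ln(y/w)}{\ln w}\ \ge\ \frac{1-1/w}{3\ln w}\ \ge\ \frac1{3(1+\ln w)}.
\]
Let $t=\ln(1/\theta)/(3(1+\ln w))$. Then $u_0/\theta=\theta^{1/c-1}\le e^{-t}\le1/(1+t)$, while \eqref{eq:cond} says that $p/\theta\le t/(1+t)$. Adding these gives $p+u_0\le\theta$.

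If $u\le u_0$, then $p+(1-p)u\le\theta$, and the left side of \eqref{eq:onedim} is at most $w=\theta^{-a}$. So \eqref{eq:onedim} holds.

If $u_0\le u\le1$, write $u^{-a}=y^s$ with $0\le s\le1$. By concavity of $z\mapsto z^s$,
\[
\rho+(1-\rho)y^s\le w^s=(u^c)^{-a}.
\]
The concave function $u^c$ is at least the linear function $p+(1-p)u$ at $u=u_0$ and at $u=1$, and hence in between. This proves \eqref{eq:onedim}.

\fbox{Second} We prove \eqref{eq:goal} by induction on the size of the ground set. If the ground set is empty, both sides equal $1$. Otherwise fix an element $v$, and consider the families
\[
\F_0=\{T\in\F: v\notin T\},\qquad \F_1=\{T\setminus\{v\}: v\in T\in\F\}
\]
on the remaining elements. Let $m_0,m_1$ be their measures, so that $\mu_p(\F)=(1-p)m_0+pm_1$. Let $Z_0,Z_1$ be the corresponding minima, taken to be infinite for an empty family. They are independent of whether $v\in R$, and $Z\le Z_0$ always.

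If $m_0\ge m_1$, then $\Ex\,y^Z\le m_0^{-a}\le\mu_p(\F)^{-a}$ by induction. Otherwise put $u=m_0/m_1$. We have $Z\le Z_1$ when $v\in R$, and $Z\le\min\{Z_0,Z_1+1\}$ when $v\notin R$. By induction and \eqref{eq:onedim},
\begin{align*}
\Ex\,y^Z&\le\rho\,m_1^{-a}+(1-\rho)\min\{m_0^{-a},\,y\,m_1^{-a}\}\\
&\le m_1^{-a}\big(p+(1-p)u\big)^{-a}=\mu_p(\F)^{-a}.
\end{align*}
This establishes \eqref{eq:goal}. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:lower}}
\begin{proof}
Put $p=d/n$, $\theta=2p$, $k=\kappa(f+1)$, $\rho=1/\ell$ and
\[
x=\frac{\ell-1}{\kappa-1},\qquad y=\frac{\ell-2+x}{\ell-1},\qquad
w=\rho+(1-\rho)y=\frac{(\ell-1)\kappa}{\ell(\kappa-1)}.
\]
Then $x,y>1$ and $w^\kappa/x=e^{-J_\ell(\kappa)}$. Since $w\le\frac{2\kappa}{3(\kappa-1)}$ and $(2e/3)^3<6$, the lower bound on $n$ gives $1/\theta\ge(ew)^3$. So $\theta<1$ and \eqref{eq:cond} holds.

Suppose that every node has $\phi_i\ge4d\,\theta^k$. By \eqref{eq:measure}, $\mu_p(\M_i)\ge\theta^k$ for all $i$. We find a permitted network that is not weakly safe.

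Place each node independently and uniformly in one of $\ell$ sets. These are $R_0,R_1,B$ if $\ell=3$. They are $R_0,R_1$ if $\ell=2$, and in that case $B=\emptyset$. For each node $i$ and each $s\in\{0,1\}$, let $T_i^s$ be the first list in $\M_i$, in a fixed order, that minimises $|T\setminus R_s|$. Call the minimum $Z$. Both $T_i^s$ and $Z$ depend only on $R_s$.

Let $Y$ be the number of members of $T_i^s$ in a given one of the $\ell-1$ sets other than $R_s$. Conditionally on $R_s$, the variable $Y$ is binomial with parameters $Z$ and $1/(\ell-1)$. Hence $\Ex\,x^Y=\Ex\,y^Z\le w^k$ by Lemma~\ref{lem:approx}, and Markov's inequality gives
\[
\Pr[Y\ge f+1]\le x^{-(f+1)}w^k=e^{-(f+1)J_\ell(\kappa)}<\frac1{4n}.
\]
There are $2(\ell-1)n\le4n$ such variables $Y$. So for some outcome,
\[
|T_i^s\cap R_{1-s}|\le f\quad\text{and}\quad|T_i^s\cap B|\le f\qquad\text{for all $i$ and $s$.}
\]
As $d>2f$, neither $R_0$ nor $R_1$ is empty. Let each $i\in R_s$ choose $T_i^s$, and let the nodes of $B$ choose arbitrarily from their menus. In this permitted network $B$ is admissible, and $R_0,R_1$ are disjoint quorums. \qed
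\end{proof}

\subsubsection{Lemma~\ref{lem:subset}}
\begin{proof}
The hypothesis and $n>d\ge4$ imply $\ln n\ge3$. Put
\[
p=\frac dn,\quad \theta=7p\ln n,\quad \rho=\frac12,\quad w=e^{(\ln n)^2},\quad y=2w-1,\quad k=f+1-\frac2{\ln n}.
\]
Then $1/n\le\theta\le1/\sqrt n$. The right side of \eqref{eq:cond} is at most $1+6/\ln n+6\ln n\le7\ln n$, so \eqref{eq:cond} holds. Also $\theta^k\le e^2\theta^{f+1}\le\varepsilon/(4d)$.

For $i\in W$ let $\F_i=\{T\in\M_i:|T\setminus W|\le f\}$. Suppose that $|\F_i|\ge\varepsilon\binom nd$ for all $i\in W$. By \eqref{eq:measure}, $\mu_p(\F_i)\ge\theta^k$. Split $N$ uniformly at random into $R_0$ and $R_1$. By Lemma~\ref{lem:approx} and Markov's inequality, for each $i\in W$ and each $s\in\{0,1\}$,
\[
\Pr\Big[\min_{T\in\F_i}|T\setminus R_s|\ge f+1\Big]\le y^{-(f+1)}w^k\le w^{k-f-1}=n^{-2}.
\]
There are at most $2n$ such events. So for some outcome, every $i\in W$ has lists $T_i^0,T_i^1\in\F_i$ with $|T_i^s\setminus R_s|\le f$.

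Put $B=N\setminus W$ and $Q_s=R_s\cap W$. Each $T_i^s$ has at least $d-2f>0$ members in $Q_s$, so $Q_s\ne\emptyset$. Let each $i\in Q_s$ choose $T_i^s$, and let the other nodes choose arbitrarily from their menus. Then $B$ is locally admissible and $Q_0,Q_1$ are disjoint quorums, a contradiction. If $W=N$, then $B$ is empty and so is also globally admissible. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:relay}}
\begin{proof}
Split $N$ into classes $A_1,\dots,A_m,L_1,\dots,L_m$, each of size at least $\lfloor n/(2m)\rfloor$, and put $A=A_1\cup\dots\cup A_m$. Since $|A|\ge n/4$, we can arrange that $K\subseteq A$. With indices modulo $m$, the menus are as follows.
\begin{itemize}
\item A node in $A_j$ may choose any list with at least $2f+1$ members in $A_{j+1}$ and at least $2f+1$ members in $L_j$.
\item A node in $L_j$ may choose any list contained in $A$ with at least $k$ members in $X_j$.
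\end{itemize}

\fbox{1)} Draw a uniformly random list one node at a time, without replacement. Before each draw, every class has at least $n/(2m)-d\ge n/(4m)$ unused nodes. So, whatever the earlier draws were, the next one lands in a given class with probability at least $1/(4m)$, and in $A$ with probability at least $1/4$.

For a node in $A_j$, ask that the first $2f+1$ draws land in $A_{j+1}$ and the next $2f+1$ in $L_j$. This has probability at least $(4m)^{-(4f+2)}\ge4^{-d}m^{-(4f+2)}$. For a node in $L_j$, ask that the first $k$ draws land in $X_j$ and the rest in $A$. By \eqref{eq:falling}, this has probability at least $4^{-d}(D/(en))^k$.

\fbox{2)} Let $Q$ be a quorum. It meets $A$: a member outside $A$ has its whole list in $A$, and \eqref{eq:pull} applies. If $Q$ meets $A_j$ then, again by \eqref{eq:pull}, it meets both $A_{j+1}$ and $L_j$. So $Q$ meets every $L_j$.

The list of a node in $Q\cap L_j$ contains a $k$-element subset of $X_j$. Like the whole list, this subset has at most $f$ members in $B$ and at most $f$ in $H\setminus Q$. Apply this to $Q=Q_0$ and to $Q=Q_1$. \qed
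\end{proof}

\subsubsection{Lemma~\ref{lem:tests}}
\begin{proof}
Put $g=f+1$. It suffices to treat sets $P$ of size exactly $k^2$. A \emph{trial} draws $k$ elements of $C$ independently and uniformly. For a fixed $P$, the probability that exactly $g$ draws land in $P$ is
\[
\binom kg\Big(\frac1\ell\Big)^g\Big(1-\frac1\ell\Big)^{k-g}
=e^{-gJ_\ell(\kappa)}\binom kg\Big(\frac gk\Big)^g\Big(1-\frac gk\Big)^{k-g}
\ge\frac{e^{-gJ_\ell(\kappa)}}{k+1}.
\]
Here $0^0=1$, and the inequality holds because $g$ is the most likely value of a binomial variable with parameters $k$ and $g/k$.

Both $P$ and $C\setminus P$ have at least $k^2$ elements. So, given which draws land in $P$, all draws are distinct with probability at least $1-\binom k2/k^2\ge1/2$. A trial thus yields a $k$-element set with $g$ members in $P$ with probability at least $e^{-gJ_\ell(\kappa)}/(2(k+1))$.

Make $\lfloor4d^3e^{gJ_\ell(\kappa)}\rfloor$ independent trials, and keep those whose draws are distinct. Since $k\le3d/4$ and $k+1\le d$, the number of trials is at least $6k^2(k+1)e^{gJ_\ell(\kappa)}$. All trials fail for a fixed $P$ with probability at most $e^{-3k^2}$. There are at most $2^{3k^2}$ sets $P$, so some outcome serves all of them. \qed
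\end{proof}

\subsubsection{Theorem~\ref{th:upper}}
\begin{proof}
In both cases we apply Lemma~\ref{lem:relay} with $D=k$ and with a number $m$ of tests such that $m^{4f+2}\le(n/d)^k$. Since $k\ln(ed/k)\le d$, we have $(k/(en))^k\ge e^{-d}(d/n)^k$. So every node has freedom at least $(4e)^{-d}(d/n)^k\ge11^{-d}(d/n)^k$.

Suppose that a permitted network has disjoint quorums $Q_0,Q_1$ for an admissible $B$. The sets $B$, $H\setminus Q_0$ and $H\setminus Q_1$ cover $N$, and by Lemma~\ref{lem:relay} every test has at most $f$ members in each of them. It remains to choose tests that make this impossible.

\fbox{1)} Let $K$ consist of $f+1$ disjoint copies of the set $C$ of Lemma~\ref{lem:tests}, and take as tests the sets given by that lemma in all copies. Their number $m$ is at most $m^*=2d^4e^{(f+1)J_\ell(\kappa)}$, so $m^{4f+2}\le(n/d)^k$ by hypothesis. As $(4f+2)/k\ge4/3$ and $m^*\ge64$, we have $n\ge4dm^*$. Also $|K|\le3(f+1)k^2\le d^3\le n/4$. So Lemma~\ref{lem:relay} applies.

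In the local model, take any copy of $C$. In the global model, take a copy that avoids $B$. This copy has $\ell k^2$ elements and is covered by $\ell$ of the three sets. One of them contains at least $k^2$ of its elements, and therefore more than $f$ members of some test. This is a contradiction.

\fbox{2)} Take $m=f+1$ disjoint tests of size $2f+1$. From $n\ge d^3$ and $d\ge4f+2$ we get $n\ge4dm$, $|K|\le d^2/4\le n/4$ and $m^2\le n/d$, as required. Some test avoids $B$. It is covered by $H\setminus Q_0$ and $H\setminus Q_1$, so it has at most $2f$ members, a contradiction. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:main}}
\begin{proof}
We have $\ln(n/d)\ge\frac23\ln n\to\infty$. So multiplying a freedom by $e^{\pm O(f)}$ or by $(\ln n)^{f+1}$ changes the mandate by $o(f)$. Also $7d\ln n\le\sqrt n$ for large $f$.

The claim about safe policies now follows from Proposition~\ref{prop:ripple}, and $\sigma^*\ge(1-o(1))f$ follows from Theorem~\ref{th:floor}. The bound $\sigma^*\le(\ell+o(1))f$ follows from Proposition~\ref{prop:ripple} if $\ell=3$, and from case 2) of Theorem~\ref{th:upper} if $\ell=2$.

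\fbox{1)} The case $\kappa=1$ has just been proved. Otherwise fix $\kappa'\in(1,\kappa)$. Since $J_\ell(\kappa')>J_\ell(\kappa)$ and $n/d\to\infty$, Theorem~\ref{th:lower} applies with $\kappa'$ for large $f$. It gives $\sigma^*\ge(\kappa'-o(1))f$. Let $\kappa'$ tend to $\kappa$.

\fbox{2)} Fix $\kappa'\in(\kappa,\ell)$ and put $k=\lceil\kappa'(f+1)\rceil$, which is at most $\ell f+1$ for large $f$. The logarithm of the threshold in case 1) of Theorem~\ref{th:upper} is $(4J_\ell(\kappa')/\kappa'+o(1))f$. For large $f$ this is less than $4J_\ell(\kappa)f/\kappa\le\ln n$. So $\sigma^*\le(\kappa'+o(1))f$. Let $\kappa'$ tend to $\kappa$.

Finally, if $\ln n=o(f)$ then 1) applies for every $\kappa<\ell$. If $n\ge\ell^{4f}$ then 2) applies with $\kappa=1$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:fixed}}
\begin{proof}
Proposition~\ref{prop:ripple} settles safe policies, and Theorem~\ref{th:floor} gives the upper bound for weakly safe ones.

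For the lower bound, let $D=\lfloor(\log_2n)/12\rfloor$, $|K|=3D$ and $k=f+1$. Take all $D$-element subsets of $K$ as tests, so that $m\le8^D\le n^{1/4}$. Lemma~\ref{lem:relay} applies for large $n$. Since $m^{-(4f+2)}\ge n^{-f-1/2}$, every node has freedom $\Omega((\ln n/n)^{f+1})$.

Suppose that $Q_0,Q_1$ are disjoint quorums for a locally admissible $B$. One of $B$, $H\setminus Q_0$ and $H\setminus Q_1$ contains a third of $K$, and hence a whole test. All $k$-element subsets of that test have $f+1$ members in this set, contrary to Lemma~\ref{lem:relay}. So the policy is weakly safe in the local model, and therefore in both models. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:hierarchy}}

\subsubsection{Theorem~\ref{th:average}}
\begin{proof}
The average freedom is $\Pr[T\in\M_i]$ for a uniformly random node $i$ and an independent, uniformly random list $T$. We have $\Pr[i\in T]=d/n$. Conditionally on $i\notin T$, the set $U=T\cup\{i\}$ is a uniformly random set of $d+1$ nodes, and $i$ is a uniformly random member of it.

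\fbox{Seniority} Let $Q$ be a quorum for an admissible $B$, and let $i$ be its smallest member. If $i\notin K$, then \eqref{eq:pull} gives a smaller member of $Q$. So $i\in K$ and $K\subseteq T_i$. Hence $K$ has at most $f$ members in $B$ and at most $f$ in $H\setminus Q$. As $|K|=3f+1$, any two quorums share a node of $K$.

For the random pair $(i,T)$, conditionally on $i\notin T$, the number of members of $T$ smaller than $i$ is uniform on $\{0,\dots,d\}$. It is at least $2f+1$ with probability $(d-2f)/(d+1)$. The events $i\in T$ and $i\in K$ have total probability at most $2d/n$, which gives the first bound.

\fbox{Optimality} Let $\M$ be weakly safe. For a set $U$ of $d+1$ nodes, put
\[
h(U)=\{i\in U: U\setminus\{i\}\in\M_i\}.
\]
Call $U$ \emph{heavy} if $|h(U)|\ge d+1-2f$, and let $\delta$ be the fraction of sets $U$ that are heavy. By the first paragraph, the average freedom is at most
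\begin{equation}
\frac dn+\frac{d-2f}{d+1}+\delta. \label{eq:avg}
\end{equation}

Fix a default list in each menu. We claim that there are no two disjoint heavy sets $U_0,U_1$ such that every default list has at most one member in $U_0\cup U_1$. Given such sets, choose $Q_s\subseteq h(U_s)$ of size $d+1-2f$ and $B_s\subseteq U_s\setminus Q_s$ of size $f$. Put $B=B_0\cup B_1$. Let each $i\in Q_s$ choose $U_s\setminus\{i\}$, and let all other nodes choose their default lists. Every list then has at most $f$ members in $B$. The list of each $i\in Q_s$ has exactly $f$ honest members outside $Q_s$. So $Q_0,Q_1$ are disjoint quorums for an admissible $B$, which proves the claim.

Now draw $U_0,U_1$ independently and uniformly. Both are heavy with probability $\delta^2$. They intersect with probability at most $(d+1)^2/n$. Two given nodes both lie in their union with probability at most $4(d+1)^2/n^2$. By the claim,
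\[
\delta^2\le\frac{(d+1)^2}{n}+n\binom d2\frac{4(d+1)^2}{n^2}\le\frac{2d^2(d+1)^2}{n}.
\]
Since $n>d\ge4$, this gives $d/n+\delta\le2d^2/\sqrt n$. Substituting in \eqref{eq:avg} yields the second bound. \qed
\end{proof}

\end{document}
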